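\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\C}{\mathcal{C}}
\newcommand{\Ct}{\tilde{\mathcal{C}}}
\newcommand{\AUC}{\mathrm{AUC}}

\begin{document}

\begin{frontmatter}

\title{A Proof of the Intrinsic Limit Determination Theorem without Computing Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the intrinsic limit determination (ILD) Theorem of Michelucci, Sperti, Piga, Venturini and Deriu, which identifies the ROC curve of largest area (AUC) for a dataset with categorical features and two classes. Every curve is cut into one step per observation. The theorem then reduces to the fact that no $k$ numbers of a list have a smaller sum than the $k$ smallest. No exchange argument, likelihood-ratio threshold or formula for the AUC is needed, and buckets that are tied or contain only one class require no separate treatment. The proof also shows that the optimal curve lies nowhere below any other one.
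\end{abstract}

\end{frontmatter}

\section{Introduction}

A classifier cannot tell apart two observations with the same features. When such observations belong to different classes, the dataset itself limits the performance of every model. Michelucci et al.\ \cite{ild} determine this limit for categorical features. They collect identical feature vectors in buckets and draw a ROC curve by changing the predictions from 1 to 0, one bucket at a time. Their ILD Theorem states that the AUC is largest when the segments of this curve are sorted by slope.

Results of this kind have a long history, and three proofs are standard. The proof in \cite{ild} exchanges adjacent segments, finds the resulting change of area, and repeats the exchange until a bubble sort terminates. This is the argument behind Smith's scheduling rule \cite{smith}, and it has also been used for link prediction \cite{hibshman}. The second proof goes through the Neyman--Pearson lemma \cite{np,clv}. It matches a likelihood-ratio threshold to each false positive rate, and then proves an inequality in which the two kinds of error are weighted by that threshold. Its geometric counterpart is the description of the ROC convex hull of a decision tree by ordering the leaves \cite{ferri}. The third proof converts the area into a double sum over pairs, groups each pair with its reverse, and compares the two products that arise \cite{clv,jing}. The last two arguments are both short, and both remain in use (see \cite{zhao} and \cite{sun}, respectively).

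This paper contributes a proof that dispenses with all of these operations. They serve to compare buckets of different sizes. Once each segment is cut into one step per observation, all steps count equally, and it only remains to add up numbers from a fixed list.

The ingredients are known. Following a ROC curve by the proportion of positive predictions is the rate-driven viewpoint of Hern\'andez-Orallo, Flach and Ferri \cite{rate}. The inequality between sorted and unsorted partial sums underlies the probability ranking principle \cite{robertson} and the comparison of concentration curves with Lorenz curves; see Brauer and W\"uthrich \cite{brauer}, who also subdivide tied segments by observation. Jing et al.\ \cite{jing} use the same partial sums as below in their formula for the optimal precision--recall area. These are the closest earlier works. What is added here is the direct use of these ideas in the ROC plane, where one inequality controls both coordinates at once and makes any identity between areas unnecessary.

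Sections \ref{sec:notation} and \ref{sec:framework} contain the definitions. The theorem is stated and proved in Section \ref{sec:ild}, without relying on any cited result. A small example is worked out in Section \ref{sec:example}, and conclusions are drawn in Section \ref{sec:conclusions}.

\section{Mathematical Notation and Aggregated Dataset}
\label{sec:notation}

Let us fix a dataset of $M$ observations, $M_0>0$ of class 0 and $M_1>0$ of class 1. (Both classes must occur for a ROC curve to be defined.)

\begin{definition}
A {\sl bucket} is the set of all observations with a given feature vector. The numbers of observations of class 0 and class 1 in bucket $j$ are denoted by $m_0^{[j]}$ and $m_1^{[j]}$.
\end{definition}

Empty buckets have no effect on any curve below and are discarded. The others are numbered $1,\ldots,N_B$.

\begin{definition}
The {\sl share} of bucket $j$, and of every observation in it, is
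\begin{equation}
r^{[j]}=\frac{m_1^{[j]}}{m_0^{[j]}+m_1^{[j]}}\in[0,1].
\end{equation}
\end{definition}

The dataset thus determines a list of $M$ shares, one for each observation.

\section{Mathematical Framework}
\label{sec:framework}

\subsection{Prediction vectors and flips}

A prediction vector ${\bf p}\in\{0,1\}^{N_B}$ assigns a class to each bucket. Its numbers of false and true positives are
\begin{equation}
FP=\sum_{j=1}^{N_B} m_0^{[j]}p^{[j]},\qquad TP=\sum_{j=1}^{N_B} m_1^{[j]}p^{[j]}.
\end{equation}
A {\sl flip} of bucket $j$ changes $p^{[j]}$ from 1 to 0, and so subtracts $(m_0^{[j]},m_1^{[j]})$ from the point $(FP,TP)$.

\subsection{ROC Curve}

Let us start from ${\bf p}_S=(1,\ldots,1)$ and flip all buckets, one at a time, in some order. Joining the successive points $(FP,TP)$ by segments gives a curve $\C$ from $(M_0,M_1)$ to $(0,0)$. The ROC curve is obtained by dividing the two coordinates by $M_0$ and $M_1$. This divides every area by $M_0M_1$, so the counts can be used throughout.

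Neither coordinate increases along $\C$. The region under $\C$ is therefore
\begin{equation}
\label{eq:region}
R(\C)=\bigcup_{(x,y)\in\C}[x,M_0]\times[0,y],
\end{equation}
that is, the part of $[0,M_0]\times[0,M_1]$ lying weakly below and to the right of some point of $\C$. Its area divided by $M_0M_1$ is $\AUC(\C)$.

\section{The Intrinsic Limit Determination Theorem}
\label{sec:ild}

\subsection{The sorted curve}

\begin{definition}
The curve $\Ct$ is obtained by flipping the buckets in order of nondecreasing share, with ties broken arbitrarily.
\end{definition}

This is the curve constructed by Algorithm 1 of \cite{ild}, which sorts the segments by their angle with the horizontal. Indeed, a bucket of share $r$ gives a segment parallel to $(1-r,r)$, whose angle increases strictly with $r$, also after rescaling the axes.\footnote{The text of \cite{ild} also describes the order through the ratio $TPR/FPR$. This must be read as the ratio of the decrements caused by a flip, in agreement with that algorithm. Merely reordering the vertices of a given curve would not suffice. For two buckets with counts $(m_0,m_1)=(0,1)$ and $(1,0)$, flipped in this order, the vertices are $(1,1)$, $(1,0)$, $(0,0)$, whereas the optimal curve passes through $(0,1)$.}

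\subsection{ILD Theorem}

\begin{theorem}[ILD Theorem]
\label{th:ild}
For the curve $\C$ of any order of flips, $R(\C)\subseteq R(\Ct)$. In particular, $\AUC(\C)\le\AUC(\Ct)$.
\end{theorem}

\begin{proof}
Cut the segment of each bucket into equal steps, one for each of its observations. The step of an observation of share $r$ subtracts $(1-r,r)$. After $k$ steps, $0\le k\le M$, the curve $\C$ is therefore at
\begin{equation}
\label{eq:point}
(M_0-k+S_k,\; M_1-S_k),
\end{equation}
where $S_k$ is the sum of the shares of the $k$ observations used so far. The curve $\Ct$ uses the $k$ smallest shares, so its sum satisfies $\tilde S_k\le S_k$. By (\ref{eq:point}), the $k$-th point of $\Ct$ is weakly above and to the left of the $k$-th point of $\C$. Since the steps are straight, the same holds for the points at any common fraction of a step. Hence each rectangle in the union (\ref{eq:region}) for $\C$ is contained in a rectangle of the union for $\Ct$.
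\end{proof}

\subsection{Handling tied scores}

Theorem \ref{th:ild} contains the full statement of \cite{ild}. The same proof covers any model that assigns a real score to each feature vector, even if different buckets receive equal scores. The ROC curve of such a model is drawn by flipping the buckets in order of increasing score, each group of tied buckets being flipped together along a single segment.

\begin{theorem}
The curve $\C$ of any scoring model satisfies $R(\C)\subseteq R(\Ct)$.
\end{theorem}

\begin{proof}
Cut the segment of each group into equal steps, one per observation. Each step subtracts $(1-\bar r,\bar r)$, where $\bar r$ is the mean share of the observations in the group. After $k$ steps, of which $\ell$ lie in the current group, the curve is at the point (\ref{eq:point}), where $S_k$ is now the sum of the shares in the earlier groups plus $\ell\bar r$. Since $\ell\bar r$ is at least the sum of the $\ell$ smallest shares in the current group, $S_k$ is at least the sum of the shares of some $k$ observations. Thus $\tilde S_k\le S_k$, and the proof ends as before.
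\end{proof}

\section{Application to a Dataset with Two Binary Features}
\label{sec:example}

As an illustration, let buckets $1,2,3,4$ have counts $(m_0,m_1)$ equal to $(1,0)$, $(2,1)$, $(1,1)$, $(0,1)$, so that $M_0=4$ and $M_1=3$. The seven shares are $0,\frac13,\frac13,\frac13,\frac12,\frac12,1$. Table \ref{tab:example} compares $\Ct$ with the curve $\C$ of the order $3,1,4,2$. The $k$-th point of $\Ct$ is reached from that of $\C$ by moving left and up, each by the amount in the last row. The AUC is $11/24$ for $\C$ and $19/24$ for $\Ct$.

\begin{table}[h!]
\centering
\begin{tabular}{c|ccccccc}
\toprule
$k$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
$S_k$ & $1/2$ & $1$ & $1$ & $2$ & $7/3$ & $8/3$ & $3$\\
$\tilde S_k$ & $0$ & $1/3$ & $2/3$ & $1$ & $3/2$ & $2$ & $3$\\
$S_k-\tilde S_k$ & $1/2$ & $2/3$ & $1/3$ & $1$ & $5/6$ & $2/3$ & $0$\\
\bottomrule
\end{tabular}
\caption{Partial sums of the shares along $\C$ and $\Ct$.}
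\label{tab:example}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

The ILD Theorem follows from one expression for the position on a curve, Equation (\ref{eq:point}), and from the fact that the $k$ smallest numbers of a list have the smallest sum. The savings over the three standard proofs are the following:
\begin{itemize}
\item unlike the exchange proof, it compares an arbitrary order with the sorted one directly, with no iteration, no termination argument and no check that all sorted orders give the same area;
\item unlike the Neyman--Pearson proof, it needs no threshold and no weighted inequality, because the subdivision leaves only the choice of $k$ items of equal weight;
\item unlike the pairwise proof, it needs no formula for the area and no double sum, and it compares the whole curves as well as their areas.
\end{itemize}

The subdivision uses the fact that the counts are integers. This is exactly the setting of the ILD Theorem, whereas the Neyman--Pearson and pairwise proofs also apply directly to general probability distributions. The exact loss of AUC of an unsorted order is not needed for the theorem, and is derived in \ref{app:loss}.

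\appendix
\section{Loss of AUC of an Unsorted Order}
\label{app:loss}

The following identity is a form of the known linear relations between the AUC, rank sums \cite{hanley} and rate-driven curves \cite{rate}.

\begin{theorem}
For the curve $\C$ of any order of flips,
\begin{equation}
\label{eq:loss}
\AUC(\Ct)-\AUC(\C)=\frac{1}{M_0M_1}\sum_{k=1}^{M}(S_k-\tilde S_k).
\end{equation}
An order is optimal if and only if its shares are nondecreasing.
\end{theorem}

\begin{proof}
Put $y_k=M_1-S_k$, so that $y_0=M_1$ and $y_M=0$. Step $k$ has width $1-(y_{k-1}-y_k)$ and mean height $(y_{k-1}+y_k)/2$. The area under $\C$ is therefore
\begin{equation}
\sum_{k=1}^{M}\frac{y_{k-1}+y_k}{2}-\sum_{k=1}^{M}\frac{y_{k-1}^2-y_k^2}{2}
=\sum_{k=1}^{M}y_k-\frac{M_1(M_1-1)}{2}.
\end{equation}
Subtracting this from the same expression for $\Ct$ and dividing by $M_0M_1$ gives (\ref{eq:loss}). All terms of the sum in (\ref{eq:loss}) are nonnegative. It vanishes exactly when $S_k=\tilde S_k$ for every $k$, that is, when the two sequences of shares coincide.
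\end{proof}

\begin{thebibliography}{99}

\bibitem{ild}
U.~Michelucci, M.~Sperti, D.~Piga, F.~Venturini, M.~A.~Deriu, A model-agnostic algorithm for Bayes error determination in binary classification, arXiv:2107.11609 (2021).

\bibitem{smith}
W.~E.~Smith, Various optimizers for single-stage production, Naval Research Logistics Quarterly 3 (1956) 59--66.

\bibitem{hibshman}
J.~I.~Hibshman, T.~Weninger, Inherent limits on topology-based link prediction, arXiv:2301.08792 (2023).

\bibitem{np}
J.~Neyman, E.~S.~Pearson, On the problem of the most efficient tests of statistical hypotheses, Philosophical Transactions of the Royal Society A 231 (1933) 289--337.

\bibitem{clv}
S.~Cl\'emen\c{c}on, G.~Lugosi, N.~Vayatis, Ranking and empirical minimization of U-statistics, Annals of Statistics 36 (2008) 844--874; arXiv:math/0603123, Section 2 and Appendix 2.

\bibitem{ferri}
C.~Ferri, P.~Flach, J.~Hern\'andez-Orallo, Learning decision trees using the area under the ROC curve, in: Proceedings of the International Conference on Machine Learning, 2002.

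\bibitem{jing}
F.~Jing, Z.-K.~Zhang, Y.-C.~Zhang, Q.~Zhang, Data organization limits the predictability of binary classification, arXiv:2401.17036 (2024).

\bibitem{zhao}
Y.~Zhao et al., CatchBench: When can an agent failure be caught?, arXiv:2608.22808 (2026), Appendix B.4.

\bibitem{sun}
J.~Sun, Z.~Cai, Token-level likelihood-array regression for membership inference and AI-generated text detection, arXiv:2608.22179 (2026), Appendix A.6.

\bibitem{rate}
J.~Hern\'andez-Orallo, P.~Flach, C.~Ferri, ROC curves in cost space, Machine Learning 93 (2013) 71--91.

\bibitem{robertson}
S.~E.~Robertson, The probability ranking principle in IR, Journal of Documentation 33 (1977) 294--304.

\bibitem{brauer}
A.~Brauer, M.~V.~W\"uthrich, Gini score under ties and case weights, arXiv:2511.15446 (2025).

\bibitem{hanley}
J.~A.~Hanley, B.~J.~McNeil, The meaning and use of the area under a receiver operating characteristic (ROC) curve, Radiology 143 (1982) 29--36.

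\end{thebibliography}

\end{document}
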